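# Near-Optimal Percentile Control of Multi-Class Clearing Systems with Model Ambiguity: An Expectile $c\mu$ Rule

Claude

*Autonomous unpublished manuscript*

We study a single preemptive server that must clear $N$ customers of several classes. The exponential service rates of the classes are unknown, independent, and drawn from finite sets. Bren and Saghafian (2018) state that the expected-$c\mu$ rule becomes optimal in this model as the observation rate grows. We show that this is false: the rule can remain more than 9% above the optimal cost, although it never exceeds $4/3$ times that cost. We then give a closed-form rule that replaces the posterior mean by a posterior expectile. Started from the true prior, it is optimal within a factor $1+C/N$, where $C$ depends only on the holding costs and the sets of rates. Started from the uniform prior, it is near-optimal under the percentile objective at all optimism levels $\epsilon<1$ at once. Its relative gap is $O(\log N/N)$ for every distribution over priors, and $O(1/N)$ when the priors are bounded away from zero. For distributions with a bounded density, the gap is $O(1/N)$ on average over optimism levels. A two-class example shows that these rates cannot be improved, in the worst case, by a policy chosen without knowledge of that distribution.

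*Key words*: Model Ambiguity, Percentile Optimization, $c\mu$ Rule, Gittins Index

## 1. Introduction

When service rates are known, a manager who faces several classes of customers should give priority to the class with the largest product of holding cost and service rate (Buyukkoc et al. (1985)). In practice the rates must often be learned during service, and the manager may not trust any single prior about them. Bren and Saghafian (2018) model this situation through *percentile optimization*. The prior is itself random, and the manager minimizes a quantile of the resulting expected cost.

Their link between this objective and a usable policy is the E$c\mu$ rule, which ranks classes by the posterior mean of $c\mu$. Their Theorem 1 states that this rule is asymptotically optimal for a known prior as the observation rate $\psi$ grows. Their Corollary 1 transfers the conclusion to the percentile objective, using a randomization of E$c\mu$ policies determined by a convex floating body. (Statement numbers refer to the 2018 working paper.)

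Frequent observation, however, does not remove the incentive to explore. Serving one customer reveals information about everyone waiting in the same class, and the posterior mean ignores this benefit. We find that their Theorem 1 fails already with three customers. This raises the question of whether any closed-form priority rule has the guarantee that was sought.

Our main contribution is such a rule for large backlogs. Within the same clearing model, we show that:

1. The worst-case ratio of the E$c\mu$ cost to the optimal cost lies between $1.09$ and $4/3$. The lower bound persists as $\psi\to\infty$.
2. An *expectile $c\mu$ rule* has relative gap $O(1/N)$ for a known prior. The bound is uniform in $\psi$, the discount rate, the prior, and the division of the $N$ customers among classes.
3. One deterministic version of this rule is near-optimal for every percentile problem with $\epsilon<1$. It needs no floating body, no randomization, and no knowledge of the manager's optimism level. Its rate is the best possible for a policy that does not know the distribution over priors.

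The constants in the last two results depend on the holding costs and on the finite ambiguity sets, including the spacing of the rates. Our limit is $N\to\infty$; we do not claim that the new rule becomes exact as $\psi\to\infty$ for a fixed backlog.

Section 2 reviews related work, and Section 3 describes the model. Section 4 presents the policy and its guarantees, and Section 5 shows that the rates are tight. Section 6 gives the three-customer example, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

With a known prior and independent classes, Bayesian scheduling is a bandit problem, and a Gittins index policy solves it exactly (Gittins and Jones (1974), Gittins and Glazebrook (1977), Hamada and Glazebrook (1993)). That index requires an optimal stopping computation and is tied to one prior. The suboptimality of myopic play with Poisson observations is also familiar (see, e.g., Keller and Rady (2010)). Marbán et al. (2011) prove a tight factor of 2 for a posterior-mean rule in a two-class, non-preemptive model. Our $4/3$ bound concerns the preemptive E$c\mu$ rule, with any number of classes and with discounting.

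A second stream compares learning policies with a controller who knows the rates. Krishnasamy et al. (2018) study stable queues with arrivals. Closest to our setting, Merlis et al. (2023) treat undiscounted clearing systems with unit costs and equal class sizes. They obtain relative gaps $O(\sqrt{\log N/N})$ without assuming finite ambiguity sets, and $O(\log N/N)$ for two well-separated classes. A comparison of this kind cannot yield $O(1/N)$, because learning itself can cost order $\log N/N$ (Section 5). We compare with the optimal learning policy instead.

Our index is an expectile in the sense of Newey and Powell (1987). It adapts the one-step optimistic Gittins index of Gutin and Farias (2016), with their discount horizon replaced by a horizon that shrinks with the queue. Related links between Gittins indices and optimism appear in Kaufmann (2018) and Russo (2021). Our stopping analysis follows an idea of Lorden (1967): stopping when the posterior risk falls below the sampling cost loses only the cost of a bounded number of observations. Our scheduling bound uses the prevailing-charge view of Weber (1992) and the interchange argument of Smith (1956). Earlier suboptimality bounds for bandit policies are due to Glazebrook (1982). Our lower bound uses the change of measure of Lai and Robbins (1985).

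Percentile optimization is NP-hard for general Markov decision processes (Delage and Mannor (2010)), and is often approximated through robust models (Behzadian et al. (2021)). We are not aware of an earlier bound on the percentile optimality gap of an explicit learning policy that vanishes in the present model. Our proofs use no result of Bren and Saghafian (2018).

## 3. The Multi-Class Clearing Problem with Parameter Ambiguity

The system starts with $\mathbf X=(X_1,\dots,X_n)$ customers, where $N=\sum_iX_i\ge1$, and there are no arrivals. Class $i$ has holding cost $c_i>0$. Its unknown service rate $\mu_i$ lies in a set of positive numbers $\mathcal M_i=\{\mu_{i,1}<\dots<\mu_{i,m_i}\}$. We write $Z_i=c_i\mu_i$ and $z_{i,j}=c_i\mu_{i,j}$, and let $\mu_{\min}$ and $\mu_{\max}$ be the extreme rates over all classes.

Under a belief $\mathbf b\in\mathcal B$, the rates are independent and $\mathbb P(\mu_i=\mu_{i,j})=b_{i,j}$. We let $b_{\min}=\min_{i,j}b_{i,j}$. Throughout, $C$ denotes a constant that depends only on $\mathbf c$ and $\mathcal M_1,\dots,\mathcal M_n$.

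### 3.1. The Non-Robust Objective

Fix a discount rate $\alpha>0$ and an observation rate $\psi>\mu_{\max}$. Let $\delta=1/(\psi+\alpha)$ and $\beta=\psi\delta$. In period $t=0,1,\dots$, the server selects a non-empty class $a_t$ and completes one of its customers with probability $\mu_{a_t}/\psi$. A policy $\pi$ may be randomized and may use the entire history. Its cost and the optimal cost are

$$\mathrm V^\pi(\mathbf X,\mathbf b)=\delta\,\mathrm E\sum_{t\ge0}\beta^t\,\mathbf c\cdot\mathbf X(t),\qquad \mathrm V(\mathbf X,\mathbf b)=\inf_\pi \mathrm V^\pi(\mathbf X,\mathbf b).$$

A policy may update an internal belief that starts from a *nominal* prior $\mathbf b'\ne\mathbf b$. Its cost is still evaluated under $\mathbf b$.

### 3.2. The Percentile Objective

Let the prior be a random element $\mathbf B$ of $\mathcal B$ with law $\mathbb P_{\mathbf B}$. For an optimism level $\epsilon\in[0,1)$, define

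$$\mathrm Y^\pi(\mathbf X,\epsilon)=\inf\{y:\mathbb P_{\mathbf B}(\mathrm V^\pi(\mathbf X,\mathbf B)\le y)\ge1-\epsilon\},\qquad \mathrm Y(\mathbf X,\epsilon)=\inf_\pi\mathrm Y^\pi(\mathbf X,\epsilon).$$

The policies in the last infimum may be tailored to $\epsilon$ and $\mathbb P_{\mathbf B}$.

## 4. Structure of Near-Optimal Policies under the Percentile Objective

We begin with the E$c\mu$ policy $\pi^{c\mu}$, which starts from the true prior and serves a non-empty class with the largest posterior mean of $Z_i$.

**Theorem 1 (Performance of E$c\mu$).**

*(i) In every instance, $\mathrm V^{\pi^{c\mu}}(\mathbf X,\mathbf b)\le\frac43\mathrm V(\mathbf X,\mathbf b)$.*

*(ii) There is a two-class instance, with fixed $\mathbf X$, $\mathbf b$ and $\alpha>0$, in which $\mathrm V^{\pi^{c\mu}}(\mathbf X,\mathbf b)>1.09\,\mathrm V(\mathbf X,\mathbf b)$ for every $\psi>\mu_{\max}$.*

The loss in part (ii) arises because good news about a class benefits its whole queue. We therefore weight favorable rates by the discounted number of customers who would benefit:

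$$H(x)=\sum_{k=0}^{x-1}\Big(\frac{\mu_{\max}}{\mu_{\max}+\alpha}\Big)^k .$$

Note that $1\le H(x)\le x$ for $x\ge1$.

**Definition 1 (Expectile $c\mu$ Rule).** *If class $i$ has $x\ge1$ customers and current belief $(p_1,\dots,p_{m_i})$, its index is*

$$\nu_i=\max_{1\le k\le m_i}\ \frac{\sum_{j<k}p_jz_{i,j}+H(x)\sum_{j\ge k}p_jz_{i,j}}{\sum_{j<k}p_j+H(x)\sum_{j\ge k}p_j}.$$

*The policy $\pi[\mathbf b']$ updates its belief from $\mathbf b'$ by Bayes' rule and serves the non-empty class with the largest index. Ties go to the smallest class number.*

For $x=1$, this is the E$c\mu$ index. In general, clearing denominators and maximizing over $k$ gives

$$\nu_i\le z\iff H(x)\sum_jp_j(z_{i,j}-z)^+\le\sum_jp_j(z-z_{i,j})^+ .\tag{1}$$

Thus $\nu_i$ is an upper expectile of $Z_i$.

**Theorem 2 (Uniform Asymptotic Optimality).** *For all $\mathbf X\neq\mathbf 0$, $\alpha>0$, $\psi>\mu_{\max}$ and $\mathbf b\in\mathcal B$,*

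$$\mathrm V^{\pi[\mathbf b]}(\mathbf X,\mathbf b)\le\Big(1+\frac CN\Big)\mathrm V(\mathbf X,\mathbf b).$$

Theorem 2 rests on two propositions. The first reduces the analysis of a priority rule to single-class stopping problems.

Give class $i$ its own clock, which counts the periods in which it is served, and let $T_i$ be the time on this clock at which it empties. For a stopping time $\tau\le T_i$ of the observations of class $i$, and a charge $z>0$, define

$$w_i(\tau)=\delta\,\mathrm E\sum_{s<\tau}\beta^s,\qquad \rho_i(\tau)=\delta\,\mathrm E\sum_{s<\tau}\beta^sZ_i,\qquad \Phi_i(z)=\sup_\tau\,[\rho_i(\tau)-zw_i(\tau)].$$

All expectations are under the true prior. Given an index for class $i$, let $\tau_i(z)$ be the first time that the index is at most $z$ or the class is empty. The *stopping loss* of the index is

$$e_i=\sup_{z>0}\big\{\Phi_i(z)-\rho_i(\tau_i(z))+zw_i(\tau_i(z))\big\}.$$

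**Proposition 1 (From Stopping to Scheduling).** *Suppose that the index of each class $i$ depends only on its own observations and takes values in $(0,z_{i,m_i}]$. Let $\pi$ serve the non-empty class with the largest index, with ties going to the smallest class number. Then*

$$\mathrm V^\pi(\mathbf X,\mathbf b)-\mathrm V(\mathbf X,\mathbf b)\le\Big(\sum_iw_i(T_i)\Big)\Big(\sum_ie_i\Big).$$

The second proposition shows that the stopping loss of the expectile index is bounded, and that it grows only logarithmically when the nominal prior is wrong.

**Proposition 2 (Stopping Loss of the Expectile).** *Suppose that $b_{i,j}\le m_ib'_{i,j}$ and $b'_{i,j}\le\Gamma b_{i,j}$ for all $j$, where $\Gamma\in[1,\infty]$ and $\Gamma=\infty$ means that the second condition is absent. Then the index used by $\pi[\mathbf b']$ satisfies $e_i\le C(1+\log\min\{N,\Gamma\})$.*

This tolerance to a wrong prior yields our main result. Let $\pi^\circ$ be the expectile rule started from the uniform prior $b'_{i,j}=1/m_i$, and define

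$$D(\mathbf b)=1+\log\min\{N,1/b_{\min}\},\qquad \Delta(\epsilon)=\frac{\mathrm Y^{\pi^\circ}(\mathbf X,\epsilon)}{\mathrm Y(\mathbf X,\epsilon)}-1 .$$

**Theorem 3 (One Policy for All Percentile Problems).** *Let $\mathbf X\ne\mathbf 0$, $\alpha>0$ and $\psi>\mu_{\max}$.*

*(i) For every $\mathbf b\in\mathcal B$, we have $\mathrm V^{\pi^\circ}(\mathbf X,\mathbf b)\le(1+CD(\mathbf b)/N)\,\mathrm V(\mathbf X,\mathbf b)$.*

*(ii) For every law $\mathbb P_{\mathbf B}$,*

$$\sup_{0\le\epsilon<1}\Delta(\epsilon)\le\frac{C\,\operatorname{ess\,sup}D(\mathbf B)}{N},\qquad \int_0^1\Delta(\epsilon)\,d\epsilon\le\frac{C\,\mathrm E[D(\mathbf B)]}{N}.$$

In particular, $\Delta(\epsilon)\le C(1+\log N)/N$ with no assumption on $\mathbb P_{\mathbf B}$. If all entries of $\mathbf B$ are at least $\eta$, then $\Delta(\epsilon)\le C(1+\log(1/\eta))/N$. If $\mathbb P_{\mathbf B}$ has a bounded density on the product of simplices $\mathcal B$, then $\mathrm E\log(1/B_{\min})<\infty$, so the gap averaged over $\epsilon$ is $O(1/N)$. This last case covers the uniform and truncated normal laws used by Bren and Saghafian (2018).

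## 5. Tightness of the Bounds

Both the factor $1/N$ and the logarithm in Theorem 3 are unavoidable for a policy chosen before $\mathbb P_{\mathbf B}$ is specified. We show this in the system

$$\mathbf c=(1,1),\qquad \mathcal M_1=\{1,5\},\qquad \mathcal M_2=\{3.01\}.\tag{2}$$

**Theorem 4 (Matching Lower Bound).** *Fix $\psi>5$ in system (2). There are $c_0,\eta_0>0$ with the following property. Let $\mathbf X=(K,K)$ and $1/K\le\eta\le\eta_0$, and let $\alpha>0$ be sufficiently small given $K$. Then for every policy $\pi$ there is a belief $\mathbf b$ with $b_{\min}\ge\eta$ such that*

$$\mathrm V^\pi(\mathbf X,\mathbf b)\ge\Big(1+\frac{c_0\log(1/\eta)}{N}\Big)\mathrm V(\mathbf X,\mathbf b).$$

*When $\mathbb P_{\mathbf B}$ is the point mass at $\mathbf b$, the same inequality holds between $\mathrm Y^\pi(\mathbf X,\epsilon)$ and $\mathrm Y(\mathbf X,\epsilon)$ for every $\epsilon\in[0,1)$.*

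A fixed $\eta$ gives order $1/N$, and $\eta=1/K$ gives order $\log N/N$. The proof also shows that, at the uniform prior, even the optimal policy exceeds the known-rate cost by a relative amount of order at least $\log N/N$. The gap in Theorem 2 is therefore smaller than the cost of learning itself.

## 6. A Three-Customer Example

The failure of E$c\mu$ as $\psi\to\infty$ can be checked by hand. Take system (2) with $\mathbf X=(2,1)$ and equal probabilities on the two rates of class 1. Since $3<3.01$, E$c\mu$ serves class 2 first.

Consider instead a policy that starts with class 1 and allows each of its customers $\lfloor\psi/10\rfloor$ periods. At the first time-out, or when class 1 empties, it clears class 2 and then any remaining customers. If $\sigma$ is the length of the initial phase, then $\mathrm E_\mu\sigma/\psi\to(a_\mu+a_\mu^2)/\mu$ as $\psi\to\infty$, where $a_\mu=1-e^{-\mu/10}$. By Lemma 1 in the Appendix, the undiscounted saving over E$c\mu$ converges to

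$$\frac{0.398\,(a_5+a_5^2)-2.01\,(a_1+a_1^2)}{2\cdot3.01}=\frac{0.21821\ldots-0.20947\ldots}{6.02}>0.0014 .$$

By inequality (6) in the Appendix, discounting changes each cost by at most $36\alpha$. Hence, for $\alpha=10^{-5}$, the gap $\mathrm V^{\pi^{c\mu}}-\mathrm V$ exceeds $0.001$ for all large $\psi$.

## 7. Conclusion

In a clearing system with finitely many possible rates, frequent observation does not make the E$c\mu$ rule optimal, although its loss is at most one third. Replacing the mean by a queue-dependent expectile keeps the rule in closed form and reduces the gap to $O(1/N)$ for a known prior. With a uniform nominal prior, the same rule is near-optimal for all percentile objectives with $\epsilon<1$.

We have not determined the exact worst-case ratio of E$c\mu$. For laws with a bounded density that reach the boundary of $\mathcal B$, we have proved the $O(1/N)$ rate on average over $\epsilon$, but not at each $\epsilon$. Systems with arrivals are outside our analysis.

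## Appendix: Proofs

### A.1. Preliminaries

Attach to class $i$ an infinite sequence of Bernoulli$(\mu_i/\psi)$ trials, used in order whenever the class is served. The pairs (rate, sequence) are independent across classes.

A completion in period $t$ saves $c_{a_t}\beta^{t+1}/\alpha$. Since $\beta/\psi=\delta$,

$$\mathrm V^\pi=\frac{\mathbf c\cdot\mathbf X-S^\pi}{\alpha},\qquad S^\pi=\delta\,\mathrm E\sum_t\beta^tZ_{a_t},\tag{3}$$

where the sum runs until the system is empty. We write $S^*=\sup_\pi S^\pi$.

The expected discounted time needed to clear $x$ customers at a known rate $\mu$ is $h_\mu(x)=\alpha^{-1}[1-(\mu/(\mu+\alpha))^x]$. It is concave in $x$ and decreasing in $\mu$. For $\mu\in[\mu_{\min},\mu_{\max}]$,

$$\frac{H(x)}{\mu_{\max}+\alpha}\le h_\mu(x)\le\frac{H(x)}{\mu_{\min}+\alpha}.\tag{4}$$

Under any policy, the $k$-th departure occurs stochastically no earlier than it would at rate $\mu_{\max}$. With $c_{\min}=\min_ic_i$, concavity gives

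$$\mathrm V(\mathbf X,\mathbf b)\ge c_{\min}\sum_{k=1}^Nh_{\mu_{\max}}(k)\ge\underline{\mathrm V}:=\frac{c_{\min}NH(N)}{2(\mu_{\max}+\alpha)}.\tag{5}$$

Let $\mathrm V_0^\pi$ be the undiscounted cost, in which each period has weight $1/\psi$. We have $0\le1/\psi-\delta\beta^t\le\alpha(t+1)/\psi^2$. The clearing time $T=\sum_iT_i$ satisfies $\mathrm E(T/\psi)^2\le N(N+1)/\mu_{\min}^2$. Hence, for all $\pi$ and $\psi$,

$$0\le\mathrm V_0^\pi-\mathrm V^\pi\le\alpha\,(\mathbf c\cdot\mathbf X)\,N(N+1)/\mu_{\min}^2.\tag{6}$$

We use the following form of the index theorem (Gittins and Jones (1974), Weber (1992), Gittins et al. (2011, Chapter 2)). Consider independent Markov arms with bounded rewards and discount factor $\beta<1$.

- Always playing an arm with the largest Gittins index is optimal, under any tie-breaking rule.
- Suppose that a single arm is charged $z$ per play. Stopping when its Gittins index is first at most $z$ is optimal. So is stopping when the index is first below $z$.

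By (3), our classes are such arms. The reward of a non-empty class is the posterior mean of $Z_i$, and the reward of an empty class is zero.

### A.2. Proof of Proposition 1

*Truncation.* Replace each $T_i$ by $\min\{T_i,K\}$. This changes $S^\pi$, $S^*$, $w_i(T_i)$ and $e_i$ by $O(\beta^K)$ as $K\to\infty$. For $e_i$, note that charges $z\ge z_{i,m_i}$ contribute zero. It therefore suffices to treat the truncated system, in which the indices take finitely many values. Let $W_i=w_i(T_i)$ and $W=\sum_iW_i$.

*Step 1: A deterministic representation.* Let $\tau_i(y-)$ be the first time that the index of class $i$ is below $y$ or the class is empty. Call the periods $\tau_i(y)\le s<\tau_i(y-)$ on its clock *block $(i,y)$*.

The policy serves the blocks in a fixed order: by decreasing $y$, and by increasing $i$ for equal $y$. Indeed, once all blocks above level $y$ are finished, each class $k$ is at $\tau_k(y)$, and is empty or has index at most $y$. The classes with index $y$ are then served in turn, each until its index falls below $y$ or it empties.

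Let $f_i:[0,W_i]\to\mathbb R$ linearly interpolate the points $(w_i(\tau_i(z)),\rho_i(\tau_i(z)))$, $z>0$. Define a path $\gamma:[0,W]\to\prod_i[0,W_i]$ that follows the order of the blocks. During block $(i,y)$, coordinate $i$ moves at unit speed from $w_i(\tau_i(y))$ to $w_i(\tau_i(y-))$, and the other coordinates are fixed.

For any stopping time $\tau$ of class $k$, we have $\mathrm E\beta^\tau=1-\alpha w_k(\tau)$. By independence, the expected contribution of block $(i,y)$ to $S^\pi$ is thus its increment of $\rho_i$ times $\prod_{k\ne i}(1-\alpha\gamma_k)$. Therefore

$$S^\pi=S(f,\gamma):=\sum_i\int_0^WP_i(t)\,df_i(\gamma_i(t)),\qquad P_i(t)=\prod_{k\ne i}(1-\alpha\gamma_k(t)).$$

The same construction for the Gittins indices gives $S^*=S(f^*,\gamma^*)$. Both ends of a Gittins block at level $y$ maximize $\rho_i-yw_i$, so $f_i^*$ has slope $y$ on that block. It follows that:

- $f_i^*$ is concave, and $\gamma^*$ traverses the linear pieces in order of nonincreasing slope;
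- $\Phi_i(z)=\max_w[f_i^*(w)-zw]$.

If $z$ is a slope of $f_i^*$ at $w$, then $f_i(w)-zw\le\Phi_i(z)=f_i^*(w)-zw$. So $g_i=f_i^*-f_i$ is nonnegative. It vanishes at $0$ and at $W_i$.

*Step 2: Changing the curves.* Since $0\le-P_i'\le\alpha$, integration by parts gives

$$S(f^*,\gamma)-S(f,\gamma)\le\alpha\int_0^W\sum_ig_i(\gamma_i(t))\,dt.\tag{7}$$

*Step 3: Changing the order.* Subdivide $\gamma$ into finitely many segments, on each of which the moving coordinate has constant $f^*$-slope. Let

$$S_0(\gamma)=\int_0^W\sum_if_i^*(\gamma_i(t))\,dt .$$

Suppose that a segment of length $\ell$ and slope $q$ is followed by one of length $\ell'$ and slope $q'>q$. By concavity, they belong to different classes, say $a$ and $k$. Exchanging them increases $S_0$ by $\ell\ell'(q'-q)$. It increases $S(f^*,\cdot)$ by

$$\alpha\,\ell\ell'(q'-q)\prod_{j\ne a,k}(1-\alpha\gamma_j)\le\alpha\,\ell\ell'(q'-q).$$

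Finitely many such exchanges sort the slopes. Exchanges between equal slopes change neither functional, so the sorted path has the same two values as $\gamma^*$. Hence

$$S(f^*,\gamma^*)-S(f^*,\gamma)\le\alpha\,[S_0(\gamma^*)-S_0(\gamma)].$$

Adding (7) and using (3), we obtain

$$\mathrm V^\pi-\mathrm V\le\int_0^W\sum_i\big[f_i^*(\gamma_i^*(t))-f_i(\gamma_i(t))\big]\,dt.\tag{8}$$

*Step 4: Bounding the integrand.* Let $t$ belong to a block of $\gamma$ at level $y$. Each $\gamma_i(t)$ then lies between $w_i(\tau_i(y))$ and $w_i(\tau_i(y-))$. Both stopping times are within $e_i$ of optimal at charge $y$. For $\tau_i(y)$ this is the definition of $e_i$, and for $\tau_i(y-)$ it follows by letting $z\uparrow y$. By linear interpolation,

$$f_i(\gamma_i(t))-y\gamma_i(t)\ge\Phi_i(y)-e_i\ge f_i^*(\gamma_i^*(t))-y\gamma_i^*(t)-e_i .$$

Since $\sum_i\gamma_i(t)=\sum_i\gamma_i^*(t)=t$, the integrand in (8) is at most $\sum_ie_i$. ∎

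### A.3. Proof of Proposition 2

We drop the class subscript and write $m=m_i$, $\bar z=z_m$ and $\mu_j=\mu_{i,j}$. The loss is zero if $m=1$ or the class is empty. Otherwise, let

$$\kappa=\tfrac12\min_{j\ne l}\big(\sqrt{\mu_j}-\sqrt{\mu_l}\big)^2<\mu_{\max}.$$

We prove that

$$e_i\le\frac{m\bar z}{\mu_{\min}}+\frac{\bar z}{\kappa}\Big(2+\frac12\log\frac{m^3\mu_{\max}\min\{N,\Gamma\}}{\kappa}\Big).\tag{9}$$

If $z\ge\bar z$, then $\tau(z)=0$, which is optimal. So fix $z\in(0,\bar z)$, and put $\tau=\tau(z)$.

For a finite history $\omega$ of the class, let $|\omega|$ be its length, $x(\omega)$ the number of customers remaining, and $L_j(\omega)$ its likelihood under rate $\mu_j$. Let $\Omega_\sigma$ be the set of histories at which a stopping time $\sigma\le T$ stops. Then $\sum_{\omega\in\Omega_\sigma}L_j(\omega)=1$ for each $j$. Define

$$u_l=b_l(z-z_l)^+,\qquad F(\omega)=\sum_jb_j(z_j-z)^+L_j(\omega)\,h_{\mu_j}(x(\omega)).$$

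Note that $\sum_lu_l\le\bar z$. By the Markov property under each rate,

$$\rho(\sigma)-zw(\sigma)=\sum_jb_j(z_j-z)^+h_{\mu_j}(X_i)-\mathcal R(\sigma),$$

where

$$\mathcal R(\sigma)=\sum_lu_l\,\mathrm E_l\Big[\delta\sum_{s<\sigma}\beta^s\Big]+\sum_{\omega\in\Omega_\sigma}\beta^{|\omega|}F(\omega)\ \ge 0.$$

We must bound $\mathcal R(\tau)-\mathcal R(\sigma)$ for every $\sigma$. If $\alpha>\mu_{\max}$, then $\mathcal R(\tau)\le\bar z/\alpha$, which is below the right side of (9). We therefore assume that $\alpha\le\mu_{\max}$.

*Step 1: The cost of stopping.* At $\omega\in\Omega_\tau$, either the class is empty and $F(\omega)=0$, or (1) holds for the nominal posterior. Using (4) and $b_j\le mb'_j$, in both cases

$$F(\omega)\le\frac m{\mu_{\min}}\sum_jb'_j(z-z_j)^+L_j(\omega).$$

Summing over $\omega$ gives

$$\sum_{\omega\in\Omega_\tau}\beta^{|\omega|}F(\omega)\le m\bar z/\mu_{\min}.\tag{10}$$

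*Step 2: The time remaining until $\tau$.* Fix a history $\omega$ at which $\tau$ has not yet stopped, and an $l$ with $u_l>0$. Set

$$k_j=\frac{H(x(\omega))\,b'_j(z_j-z)^+L_j(\omega)}{b'_l(z-z_l)L_l(\omega)},\qquad K_l(\omega)=\sum_jk_j .$$

Let $\Lambda_j(t)$ be the likelihood ratio of $\mu_j$ to $\mu_l$ for the next $t$ trials. The value of $H$ cannot increase as the queue shrinks. So, by (1), the event $\tau>|\omega|+t$ implies $\sum_jk_j\Lambda_j(t)>1$, and hence $\sum_j\sqrt{k_j\Lambda_j(t)}>1$.

For $j\ne l$, the Hellinger affinity of a single trial is at most $1-\kappa/\psi$. Since $k_l=0$, Markov's inequality and the Cauchy–Schwarz inequality give

$$\mathbb P_l(\tau>|\omega|+t\mid\omega)\le\sqrt{mK_l(\omega)}\,(1-\kappa/\psi)^t .$$

Bound this probability by one for $t<\lceil(\psi/2\kappa)\log^+(mK_l(\omega))\rceil$, and sum the geometric tail. As $\delta\le1/\psi\le1/\kappa$, we obtain

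$$t_l(\omega):=\delta\,\mathrm E_l\big[(\tau-|\omega|)^+\mid\omega\big]\le\frac{2+\frac12\log^+(mK_l(\omega))}{\kappa}.\tag{11}$$

If $\tau$ has stopped at or before $\omega$, then $t_l(\omega)=0$.

*Step 3: The bound in terms of $\Gamma$.* Suppose that $\Gamma<\infty$, and write $d_l(\omega)=u_lL_l(\omega)$. From the definition of $\mathcal R$ and (10),

$$\mathcal R(\tau)-\mathcal R(\sigma)\le\frac{m\bar z}{\mu_{\min}}+\sum_{\omega\in\Omega_\sigma}\beta^{|\omega|}\Big[\sum_ld_l(\omega)t_l(\omega)-F(\omega)\Big].\tag{12}$$

The two conditions on the priors, together with (4) and $\alpha\le\mu_{\max}$, give $K_l\le2m\Gamma\mu_{\max}F/d_l$. Thus $mK_l\le Av_l$, where

$$A=\frac{m^3\Gamma\mu_{\max}}{\kappa}\ge1,\qquad v_l=\frac{2\kappa F}{m\,d_l}.$$

Since $\log^+(Av_l)\le\log A+v_l$, inequality (11) yields

$$d_lt_l\le d_l\,\frac{2+\frac12\log A}{\kappa}+\frac Fm .$$

There are at most $m$ values of $l$, so the terms $F/m$ are absorbed by $-F$ in (12). Finally, $\sum_{\omega\in\Omega_\sigma}\sum_ld_l(\omega)\le\bar z$. This proves (9) with $\Gamma$ in place of the minimum.

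*Step 4: The bound in terms of $N$.* At the empty history, $K_l\le mN\bar z/u_l$. By (10), (11) and $\mathcal R(\sigma)\ge0$,

$$\mathcal R(\tau)-\mathcal R(\sigma)\le\frac{m\bar z}{\mu_{\min}}+\frac1\kappa\sum_{l:u_l>0}u_l\Big(2+\frac12\log\frac{m^2N\bar z}{u_l}\Big).$$

At most $m-1$ of the numbers $u_l/\bar z$ are positive, and their sum is at most one. Hence $\sum_l(u_l/\bar z)\log(\bar z/u_l)\le\log m$. This proves (9) with $N$ in place of the minimum. ∎

### A.4. Proofs of Theorems 2 and 3

By (4) and (5),

$$\sum_iw_i(T_i)\le\frac{nH(N)}{\mu_{\min}+\alpha}\le\frac{2n\mu_{\max}}{c_{\min}\mu_{\min}}\cdot\frac{\underline{\mathrm V}}N .$$

Suppose that the conditions of Proposition 2 hold for every class. Propositions 1 and 2 then give

$$\mathrm V^{\pi[\mathbf b']}(\mathbf X,\mathbf b)-\mathrm V(\mathbf X,\mathbf b)\le C\big(1+\log\min\{N,\Gamma\}\big)\,\underline{\mathrm V}/N.\tag{13}$$

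For $\mathbf b'=\mathbf b$, the conditions hold with $\Gamma=1$. For the uniform $\mathbf b'$, they hold with $\Gamma=1/b_{\min}$. Since $\underline{\mathrm V}\le\mathrm V$, Theorem 2 and Theorem 3(i) follow.

For Theorem 3(ii), let $U=\mathrm V(\mathbf X,\mathbf B)$ and $U^\circ=\mathrm V^{\pi^\circ}(\mathbf X,\mathbf B)$, and let $q_\epsilon$ denote the $(1-\epsilon)$-quantile. Every policy satisfies $\mathrm V^\pi(\mathbf X,\mathbf B)\ge U$, so $\mathrm Y(\mathbf X,\epsilon)\ge q_\epsilon(U)\ge\underline{\mathrm V}$. Consequently,

$$0\le\Delta(\epsilon)\le\frac{q_\epsilon(U^\circ)-q_\epsilon(U)}{\underline{\mathrm V}}.$$

By (13), $U^\circ\le U+CD(\mathbf B)\underline{\mathrm V}/N$. The first bound follows because quantiles are monotone and commute with adding a constant. The second follows because $\int_0^1q_\epsilon(\cdot)\,d\epsilon$ equals the mean. ∎

### A.5. Proof of Theorem 1

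*(i)* Fix a state $(\mathbf X,\mathbf b)$ in which E$c\mu$ selects class $a$, and let $z=\mathrm EZ_a$. Then $\mathrm EZ_k\le z$ for every non-empty class $k$. Let $Q$ be the cost of serving $a$ once and continuing optimally.

Take an optimal policy, with actions $a_t$, and let $\sigma$ be the first period in which it serves $a$. Modify it as follows. Serve $a$ in period $0$, and take the actions $a_0,\dots,a_{\sigma-1}$ in periods $1,\dots,\sigma$. From period $\sigma+1$ onward, follow the original policy. This is feasible, because $\sigma$ and these actions depend only on the other classes. For the same reason, they are independent of $Z_a$. By (3) and $1-\beta=\alpha\delta$,

$$Q-\mathrm V\le\frac\delta\alpha\,\mathrm E\Big[(1-\beta)\sum_{t<\sigma}\beta^tZ_{a_t}-(1-\beta^\sigma)Z_a\Big]=\delta^2\,\mathrm E\sum_{t<\sigma}\beta^t(Z_{a_t}-z).$$

Now $Z-z\le Z^2/(4z)$ for every $Z$, and $\delta\,\mathrm E[T_k\mid\mu_k]\le X_k/\mu_k$. Therefore

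$$Q-\mathrm V\le\frac{\delta}{4z}\sum_{k\ne a}\mathrm E\Big[\frac{X_kZ_k^2}{\mu_k}\Big]=\frac\delta{4z}\sum_{k\ne a}c_kX_k\,\mathrm EZ_k\le\frac\delta4\,\mathbf c\cdot\mathbf X .$$

Posterior beliefs remain independent across classes, so this holds at every state visited by E$c\mu$. Along that trajectory, the expected discounted sum of the differences $Q-\mathrm V$ telescopes to $\mathrm V^{\pi^{c\mu}}-\mathrm V$. Thus $\mathrm V^{\pi^{c\mu}}-\mathrm V\le\frac14\mathrm V^{\pi^{c\mu}}$, which proves (i).

*(ii)* Use system (2) with equal probabilities on the rates of class 1, and let $\mathbf X=(3K,4K)$. The undiscounted cost of clearing class $a$ and then class $k$ is

$$\sum_i\frac{X_i(X_i+1)}{2\mu_i}+\frac{X_aX_k}{\mu_a},$$

which does not depend on $\psi$. E$c\mu$ clears class 2 first. Its expected undiscounted cost is $A_1K^2+O(K)$, where

$$A_1=2.7+\frac{20}{3.01}>9.344.$$

The known-rate $c\mu$ rule has expected undiscounted cost $A_2K^2+O(K)$, where

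$$A_2=2.7+\frac8{3.01}+\frac12\Big(\frac{12}{3.01}+\frac{12}5\Big)<8.552.$$

Apply Theorem 3(i) at each of the two degenerate beliefs and average. For all $\alpha$ and $\psi$, this gives

$$\mathrm V(\mathbf X,\mathbf b)\le\mathrm V^{\pi^\circ}(\mathbf X,\mathbf b)\le A_2K^2+O(K\log K).$$

Since $A_1/A_2>1.092$, we may first fix a large $K$ and then use (6) to fix a small $\alpha>0$. The ratio then exceeds $1.09$ for every $\psi$. ∎

### A.6. Proof of Theorem 4

Write $z=3.01$, and let $X_1(s)$ be the number of class 1 customers after $s$ of its trials.

**Lemma 1 (Two-Class Identity).** *In system (2), let $X_2\ge1$. For every policy there is a randomized stopping time $\sigma\le T_1$ of class 1 such that, for both values $\mu$ of its rate, the undiscounted cost equals that of clearing class 2 first, minus*

$$\frac{X_2}{z}(\mu-z)\frac{\mathrm E_\mu\sigma}\psi .$$

*Conversely, each $\sigma$ is realized by serving class 1 until $\sigma$, clearing class 2, and then finishing class 1.*

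*Proof.* The cost that a class incurs during its own service does not depend on the policy. For $t<T_2$, let $\sigma_t$ be the number of class 1 trials made before period $t$ on the clock of class 2. Given the class 2 trials and the policy's randomization, $\sigma_t$ is a stopping time for class 1.

At any moment, the length of queue 2 is $z/\psi$ times the expected number of class 2 periods still to come. The cost that the two classes impose on each other is therefore

$$\frac1\psi\,\mathrm E\sum_{t<T_2}\Big[X_1(\sigma_t)+\frac{z\sigma_t}\psi\Big]=\frac1\psi\,\mathrm E\sum_{t<T_2}\Big[X_1-\frac{(\mu-z)\sigma_t}\psi\Big],$$

where the equality is Wald's identity. Draw the class 2 trials, the randomization and $t$ from their law weighted by $\mathbf 1\{t<T_2\}/\mathrm ET_2$, and set $\sigma=\sigma_t$. This draw is independent of class 1. Since $\mathrm ET_2=\psi X_2/z$, the identity follows. For the policy in the converse, $\sigma_t=\sigma$ for all $t$. ∎

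Now let $\mathbf X=(K,K)$, and let $p$ be the prior probability of rate 5. Set $A=\mathrm E_1\sigma/\psi$ and $R=\mathrm E_5X_1(\sigma)$, where subscripts denote the rate of class 1. By Lemma 1 and Wald's identity, the undiscounted cost exceeds the known-rate optimum by $(K/z)J_p$, where

$$J_p=(1-p)(z-1)A+p(1-z/5)R .$$

Let $\mathrm{kl}$ be the Bernoulli relative entropy, and let $I=\psi\,\mathrm{kl}(1/\psi,5/\psi)$. Below, $O(1)$ terms depend only on $\psi$.

*A constraint on every policy.* Let $G=\{X_1(\sigma)\ge K/2\}$. By Markov's inequality, $\mathbb P_5(G)\le2R/K$ and $\mathbb P_1(G^c)\le2A/K$. Wald's identity, the data-processing inequality, and $\mathrm{kl}(a,a')\ge a\log(1/a')-\log2$ give

$$IA\ge\mathrm{kl}\big(\mathbb P_1(G),\mathbb P_5(G)\big)\ge\Big(1-\frac{2A}K\Big)\log^+\frac K{2(R+1)}-\log2 .$$

If $IA\le\log K$, then $(2A/K)\log K=O(1)$. If $IA>\log K$, the next inequality is immediate. In both cases,

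$$IA\ge\log\frac K{R+1}-O(1).\tag{14}$$

In particular, $J_{1/2}$ is at least of order $\log K$ for every policy. This is the claim about the cost of learning made in Section 5.

*A policy tuned to $p$.* Suppose that $pK\ge1$. Stop when the likelihood ratio of rate 1 to rate 5 first reaches $pK$, or when class 1 empties. The log-likelihood ratio has bounded increments, so Wald's identity gives $IA\le\log(pK)+O(1)$. The maximal inequality for the likelihood ratio gives $R\le K/(pK)=1/p$. Hence the minimum $J_p^*$ of $J_p$ over all policies satisfies

$$J_p^*\le\frac{(1-p)(z-1)}{I}\log(pK)+O(1).$$

Combining this with (14), every policy satisfies

$$J_p-J_p^*\ge\frac{(1-p)(z-1)}I\log\frac1{p(R+1)}+p(1-z/5)R-O(1).\tag{15}$$

*Choosing the prior.* Let $1/K\le\eta\le1/2$.

- If $R+1\le\eta^{-1/2}$, take $p=\eta$. The right side of (15) is at least $\frac{z-1}{4I}\log(1/\eta)-O(1)$.
- Otherwise, take $p=1/2$. The term that is linear in $R$ dominates the logarithm, and the right side is at least $\frac14(1-z/5)\eta^{-1/2}-O(1)$.

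For $\eta\le\eta_0$ with $\eta_0$ small, both bounds exceed a positive constant times $\log(1/\eta)$. The undiscounted excess cost is then at least a positive constant times $K\log(1/\eta)$, whereas the optimal cost is $O(K^2)$. By (6), which is uniform over policies, the resulting inequality persists with a smaller constant for all sufficiently small $\alpha>0$.

Finally, under the point mass at $\mathbf b$, we have $\mathrm Y^\pi(\mathbf X,\epsilon)=\mathrm V^\pi(\mathbf X,\mathbf b)$ for every $\pi$ and every $\epsilon\in[0,1)$. ∎
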